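# ON PENALTY METHODS WITH FEW MULTIPLIER UPDATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask how much can be learned about a Lagrange multiplier by varying the penalty parameter over a bounded interval while the multiplier estimate in the augmented Lagrangian is held fixed. The problem may be nonconvex. We assume second order sufficiency, independent constraint gradients, exact minimization, and a primal functional with known curvature bounds and a Lipschitz continuous derivative of order $r\ge2$. A linear combination of constraint values along one such penalty trajectory is shown to give a multiplier iteration of local order $q=1+(r-1)\theta$, with constants independent of the number of constraints. Here $\theta\in(0,1)$ is an explicit harmonic measure. For example, $q=3/2$ when $r=2$ and the intervals of penalty parameters and of curvatures have equal length. We then prove that this order is exact for large problems. Among deterministic methods using first order information along a fixed number $J$ of trajectories, the best worst-case error is $R^{q^J+o(1)}$ as the initial error bound $R$ tends to zero. The lower bound needs only $O(\log(1/R))$ constraints.

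**1. Introduction.** Two classical methods for the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$, are based on minimizing the augmented Lagrangian

$$L(x,y,c)=f(x)+y'h(x)+\frac c2\|h(x)\|^2 \tag{2}$$

(a prime denotes transposition). Let $x(y,c)$ be the minimizing point near a local solution $\bar x$ with Lagrange multiplier $\bar y$. The penalty method [8] varies $c$ and never changes $y$. The multiplier method [12], [17] changes $y$ after every minimization, by means of

$$y_{k+1}=y_k+c_kh[x(y_k,c_k)]. \tag{3}$$

Bertsekas [2] placed both in one class, in which the vectors $y_k$ may be chosen by any rule. Under second order assumptions he proved for (3) the estimate

$$\|y_{k+1}-\bar y\|\le M\|y_k-\bar y\|/c_k, \tag{4}$$

and concluded that the multiplier method is the better of the two.

In this comparison the penalty method is credited only with its latest point. What it actually traces is a *trajectory* $x(y,c)$, $a\le c\le b$. One may therefore ask what should replace (4) when the whole trajectory is used, and hence how often $y$ needs to be updated at all. The question has a computational meaning, since minimizations with a common $y$ are independent of one another, while each update must wait for the preceding ones. It does not appear to have been considered.

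The local theory of (3) now holds under much weaker assumptions [7], [13], but for bounded $c_k$ the rate remains linear. Faster convergence has been obtained by letting $c_k\to\infty$, by nonquadratic penalties, and by Newton and quasi-Newton updates [3], [4]. Newton updates need second derivatives, and the superlinear convergence of quasi-Newton updates is not uniform in $m$. Exact dimension-free bounds are known for methods that make one gradient or proximal evaluation at a time [6], [14], [18]. They do not cover a continuum of evaluations. Extrapolation along the trajectory goes back to Fiacco and McCormick [8] (see also [1]), and improves the power of $1/c$ in the error as $c\to\infty$. For linear equations it is known that combinations of regularized solutions reproduce iterated regularization [11]. None of these results gives the attainable power of $\|y-\bar y\|$ when $c$ is bounded.

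We determine this power. Under the assumptions of § 2, there is an iteration of the form

$$y_{k+1}=y_k+\sum_i w_i\,h[x(y_k,c_i)],\qquad c_i\in[a,b], \tag{5}$$

for which, locally and with $M$ independent of $m$,

$$\|y_{k+1}-\bar y\|\le M\|y_k-\bar y\|^{q},\qquad q=1+(r-1)\theta. \tag{6}$$

The integer $r$ measures smoothness, and $r=2$ is the case treated in [2]. The number $\theta$ is given by (10) below. Our main result is that no deterministic method using first order information along the trajectories has a higher order uniformly in $m$. This is so even if the method is nonlinear, sees every point of each trajectory, and remembers all earlier ones. Thus $q$ is an order of information, in the spirit of [20].

Harmonic measure is the familiar exponent in analytic continuation from inexact data (see [5], [10], [19] for power laws of this kind), and our upper bound adapts that idea. In the present setting, however, the data are exact. For the lower bound one must produce smooth optimization problems whose trajectories *coincide*, for several adaptively chosen vectors $y$, while their multipliers differ. We do this with a chain of subspaces selected in response to the method, as in [16], [6]. The new element is a coupling between successive subspaces that vanishes along an entire trajectory.

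The two main results are stated in § 2 and proved in § 3. In § 4 we examine the number of minimizations and the number of constraints that they require. Inequality constraints are taken up in § 5.

**2. Generalized penalty methods with few updates.** Our first assumption is the usual one.

A. The functions $f$, $h$ are twice continuously differentiable near the local solution $\bar x$. The gradients $\nabla h_i(\bar x)$ are linearly independent, and the Hessian of $f+\bar y'h$ at $\bar x$ is positive definite on the subspace orthogonal to them.

Under A there is an open neighborhood $V$ of $\bar x$ such that, for small $u$, the function $f$ has a unique minimizing point $x(u)$ on $\{x\in V\mid h(x)=u\}$. The *primal functional* $p(u)=f[x(u)]$ satisfies $\nabla p(0)=-\bar y$ [2, § 4]. Fix an integer $r\ge2$ and scalars

$$\alpha<\beta,\qquad K>0,\qquad \varepsilon_0>0,\qquad 0\le a<b,\qquad a+\alpha>0. \tag{7}$$

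The scalar $\alpha$ may be negative. Derivatives $D^kp$ are measured in the Euclidean operator norm of multilinear forms.

B. The primal functional is defined and $r$ times continuously differentiable for $\|u\|<\varepsilon_0$. On this ball $\alpha I\le\nabla^2p(u)\le\beta I$, and $D^rp$ is Lipschitz continuous with constant $K$. Also $\|D^kp(0)\|\le K$ for $3\le k\le r$.

Let $\mathcal P$ be the class of problems, of all dimensions, that satisfy A and B. If A holds and $f$, $h$ have Lipschitz continuous derivatives of order $r$ near $\bar x$, then by the implicit function theorem B holds for some $K$ and $\varepsilon_0$, provided $(\alpha,\beta)$ contains the eigenvalues of $\nabla^2p(0)$.

For $c\in[a,b]$ the function $p(u)+y'u+\frac c2\|u\|^2$ is strongly convex. If $\|y-\bar y\|<\varepsilon_0(a+\alpha)$, it has a minimizing point $u(y,c)$ in the ball, which is the unique solution of

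$$\nabla p(u)+y+cu=0. \tag{8}$$

The bounds on $\nabla^2p$ give

$$\frac{\|y-\bar y\|}{c+\beta}\le\|u(y,c)\|\le\frac{\|y-\bar y\|}{c+\alpha}. \tag{9}$$

The point $x(y,c)=x[u(y,c)]$ locally minimizes (2), and $h[x(y,c)]=u(y,c)$.

Let $P(t)=(t+\beta)(t+\alpha)(t-a)(t-b)$, and define

$$\theta=\frac{I_-}{I_-+I_+},\qquad I_-=\int_{-\infty}^{-\beta}\frac{dt}{\sqrt{P(t)}},\qquad I_+=\int_b^\infty\frac{dt}{\sqrt{P(t)}}. \tag{10}$$

Throughout, $q=1+(r-1)\theta$.

An informal argument shows where this exponent comes from. Put $R=\|y-\bar y\|$. Up to an error of order $R^r$, the function $u(y,\cdot)$ extends analytically to complex $c$ away from the interval $E=[-\beta,-\alpha]$, and the extension has size of order $R$. We observe it on $F=[a,b]$, while $\bar y$ is determined by its behavior at $c=\infty$. An analytic function of size $R$ near $E$ and of size $R^r$ on $F$ can be as large as $R^{1-\theta}R^{r\theta}=R^q$ at infinity, where $\theta$ is the harmonic measure of $F$ at that point.

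PROPOSITION 1. *There exist positive scalars $R^*$ and $M$, depending only on $r$ and the constants* (7), *with the following property. For every $R\in(0,R^*]$ there are $N\le M\log(1/R)$ points $c_i\in[a,b]$ and real weights $w_i$ such that, for every problem in $\mathcal P$ and every $y$ with $\|y-\bar y\|\le R$,*

$$\Big\|y+\sum_{i=1}^Nw_i\,h[x(y,c_i)]-\bar y\Big\|\le MR^{q-1}\|y-\bar y\|. \tag{11}$$

The points and weights do not depend on the problem, and a suitable $R$ can be observed. Indeed, by (9), the number

$$R_k=(b+\beta)\|h[x(y_k,b)]\|$$

lies between $\|y_k-\bar y\|$ and a fixed multiple of it. Using the points and weights for $R=R_k$ in (5), we obtain (6) with a new constant $M$.

If $y_0$ is close enough to $\bar y$, the numbers $\log(1/\|y_k-\bar y\|)$ then grow at least geometrically. Accuracy $\varepsilon$ is therefore reached after at most

$$\frac{\log\log(1/\varepsilon)}{\log q}+O(1)$$

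updates, with $O(\log(1/\varepsilon))$ minimizations in all. The multiplier method with bounded $c_k$ uses the same order of minimizations, but it updates after each one. A distant starting point can be handled, when $b$ is large enough, by beginning with finitely many steps of (3) and appealing to [2].

We next ask whether some other use of the trajectories could do better. A *$J$-stage method* is any deterministic procedure of the following form. It is given the dimensions, $r$, the constants (7), a vector $y_0$, and a bound $R\ge\|y_0-\bar y\|$.

*Stage $j$* $(j=1,\dots,J)$. The method selects any vector $y_j$, on the basis of everything obtained so far. For every $c\in[a,b]$ for which $x(y_j,c)$ exists, it obtains this point and the values there of $f$, $h$, $\nabla f$ and $\nabla h$.

After stage $J$ it returns an estimate $\hat y$ of $\bar y$. In particular, the penalty method on $[a,b]$, followed by any extrapolation of these data, is a one-stage method.

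PROPOSITION 2. *Let $J\ge1$ and $\hat q>q$. There exist positive scalars $R^*$ and $M$, depending only on $J$, $\hat q$, $r$ and the constants* (7), *with the following property. Let $0<R\le R^*$, $m\ge M\log(1/R)$ and $y_0\in\mathbb R^m$. Then for every $J$-stage method there is a problem in $\mathcal P$, with $m$ linear constraints and an infinitely differentiable objective function, for which*

$$\|y_0-\bar y\|\le R\qquad\text{and}\qquad\|\hat y-\bar y\|\ge R^{\hat q^{J}}. \tag{12}$$

Let $\Delta_J(R)$ be the infimum, over all $J$-stage methods, of the supremum of $\|\hat y-\bar y\|$ over the problems in $\mathcal P$ with $\|y_0-\bar y\|\le R$. Applying Proposition 1 $J$ times gives $\Delta_J(R)=O(R^{q^J})$. Together with Proposition 2, this yields

$$\lim_{R\to0}\frac{\log\Delta_J(R)}{\log R}=[1+(r-1)\theta]^J. \tag{13}$$

Two cases are elementary. If $b-a=\beta-\alpha$, then $I_-=I_+$ by symmetry, so that $q=(r+1)/2$. For $r=2$ a trajectory is then worth exactly the order $3/2$.

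The second case is that of a convex primal functional, $\alpha=0$, with the whole range $0<c\le b$ available. Formula (10) is continuous in the four endpoints up to the case $a=-\alpha$. For $a=\alpha=0$ the substitution $t\mapsto1/t$ gives

$$\theta=\frac2\pi\arctan\sqrt{b/\beta}. \tag{14}$$

Relation (13) holds with this value. For the upper bound on $\Delta_J$, use the range $[a,b]$ and let $a\downarrow0$. For the lower bound, use the range $[0,b]$ and the subclass with $\alpha>0$, and let $\alpha\downarrow0$.

**3. Proofs of Propositions 1 and 2.** Let $\omega$ be the continuous function on the extended complex plane that equals $0$ on $E=[-\beta,-\alpha]$, equals $1$ on $F=[a,b]$, and is harmonic elsewhere. Then

$$\omega(\infty)=\theta. \tag{15}$$

To see this, take the branch of $\sqrt{P(\zeta)}$ off $E\cup F$ that behaves like $\zeta^2$ at infinity. It is purely imaginary on both sides of $E$ and of $F$. Hence $\operatorname{Re}\int d\zeta/\sqrt{P(\zeta)}$ is single-valued, harmonic (also at infinity), and constant on each of the two intervals. Thus $\omega$ is an affine function of it. The integral increases by $I_+$ from $b$ to $+\infty$ and by $I_-$ from $-\infty$ to $-\beta$, which gives (15).

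Both propositions rest on the next lemma, with the roles of the two intervals interchanged. It is a variant of classical estimates for Zolotarev's problem [9]. We include a proof because we need the bound on the weights.

LEMMA 1. *Let $X$, $Y$ be disjoint compact real intervals of positive length. Let $\Omega$ be continuous on the extended plane, equal to $0$ on $X$ and to $1$ on $Y$, and harmonic elsewhere. Let $Z$ be a compact subset of the plane disjoint from $X$. There is a constant $C$ such that for every $\eta\in(0,1/2]$ one can find $N\le C\log(1/\eta)$ points $t_i\in X$ and real numbers $w_i$ with*

$$\sum_i|w_i|\le C\eta^{-\Omega(\infty)},\qquad\Big|1-\sum_i\frac{w_i}{\zeta-t_i}\Big|\le C\eta^{\Omega(\zeta)-\Omega(\infty)}\quad\forall\zeta\in Z.$$

*Proof.* The complement of $X\cup Y$ is doubly connected. It therefore has a conformal map $\Phi$ onto an annulus with radii $\rho<1$ and $1$, with $X$ corresponding to the outer circle [15]. We have $|\Phi|=\rho^{\Omega}$. Normalize so that $\Phi(\infty)>0$; then $\Phi(\bar\zeta)=\overline{\Phi(\zeta)}$. Choose the integer $l\ge1$ with $\rho\eta<\rho^l\le\eta$, and put

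$$G=\Phi^l+(\rho^2/\Phi)^l.$$

The limits of $\Phi$ from the two sides of $Y$ are conjugate and have modulus $\rho$. Hence the two terms of $G$ are interchanged across $Y$, and $G$ extends analytically to the complement of $X$ (the endpoints of $Y$ are removable singularities). Moreover,

$$|G|\le2\eta^{\Omega}\le2,\qquad G(\infty)\ge\rho\,\eta^{\Omega(\infty)}.$$

Shrinking the contour in Cauchy's formula onto $X$, we get

$$G(\zeta)=G(\infty)-\int_X\frac{d\mu(t)}{\zeta-t},$$

where $\mu$ is a real measure whose density is bounded by $2/\pi$ in absolute value.

Apply Carathéodory's theorem to the convex hull of the vectors $\pm(1,t,\dots,t^k)$, $t\in X$. It provides a real measure with at most $k+2$ atoms, with the same moments as $\mu$ up to degree $k$, and with no larger total variation. The functions $t\mapsto1/(\zeta-t)$, $\zeta\in Z$, are analytic and uniformly bounded in a fixed ellipse about $X$. They are therefore approximated on $X$ by polynomials of degree $k$ with an error that decreases geometrically in $k$, uniformly in $\zeta$. Hence for some $k\le C\log(1/\eta)$, replacing $\mu$ by the atomic measure changes the integral by at most $\eta\le\eta^{\Omega(\zeta)}$ on $Z$. Division by $G(\infty)$ completes the proof. Q.E.D.

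*Proof of Proposition* 1. Here $C$ denotes constants depending only on $r$ and (7). Choose $\delta>0$ so small that the set $Z=\{\zeta\mid\operatorname{dist}(\zeta,E)\le2\delta\}$ misses $F$ and $\omega\le1/(r-1)$ on $Z$. Apply Lemma 1 with $X=F$, $Y=E$, $\Omega=1-\omega$ and $\eta=R^{r-1}$, and change the signs of the weights. We obtain $c_i\in F$ and $w_i$ such that the function

$$Q(\zeta)=1-\sum_i\frac{w_i}{c_i-\zeta}$$

and the weights satisfy

$$|Q(\zeta)|\le C\eta^{\theta-\omega(\zeta)}\quad\forall\zeta\in Z,\qquad\sum_i|w_i|\le C\eta^{\theta-1}. \tag{16}$$

Let $e=y-\bar y$ and $H=\nabla^2p(0)$. By Taylor's theorem,

$$\|\nabla p(u)+\bar y-Hu-T(u)\|\le K\|u\|^r, \tag{17}$$

where $T$ is a polynomial map with terms of degrees $2,\dots,r-1$ ($T=0$ if $r=2$). Complexification increases the norm of a $k$-linear map by a factor of at most $2^k$. Hence, on the unit ball of $\mathbb C^m$,

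$$\|T(u)-T(v)\|\le C(\|u\|+\|v\|)\|u-v\|.$$

The eigenvalues of $-H$ lie in $E$, so $\|(H+\zeta I)^{-1}\|\le1/\operatorname{dist}(\zeta,E)$. If $R^*$ is small and $\operatorname{dist}(\zeta,E)>\delta$, the map

$$v\mapsto-(H+\zeta I)^{-1}[e+T(v)] \tag{18}$$

is therefore a contraction, with modulus $1/2$, of the complex ball $\|v\|\le2\|e\|/\delta$ into itself. Its fixed point $v(\zeta)$ is analytic in $\zeta$, being a uniform limit of analytic iterates, and $\|v(\zeta)\|\le2\|e\|/\operatorname{dist}(\zeta,E)$. Thus

$$v(\zeta)=-(H+\zeta I)^{-1}e+\varphi(\zeta),\qquad\|\varphi(\zeta)\|\le\frac{C\|e\|^2}{\operatorname{dist}(\zeta,E)^3}. \tag{19}$$

For $\zeta=c\in F$, relations (8), (9) and (17) show that $u(y,c)$ lies in the same ball and is moved by (18) through a distance of at most $C\|e\|^r$. Hence $\|u(y,c)-v(c)\|\le C\|e\|^r$. Now write

$$e+\sum_iw_iu(y,c_i)=Q(-H)e+\sum_iw_i\varphi(c_i)+\sum_iw_i[u(y,c_i)-v(c_i)]. \tag{20}$$

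By (16), the first term on the right has norm at most $C\eta^\theta\|e\|$. The third has norm at most $C\eta^{\theta-1}\|e\|^r\le C\eta^\theta\|e\|$.

For the second term, note that outside $Z$ the function $Q\varphi$ has poles only at the points $c_i$, with residues $w_i\varphi(c_i)$. By (19) it has no residue at infinity. Therefore

$$\Big\|\sum_iw_i\varphi(c_i)\Big\|=\frac1{2\pi}\Big\|\oint_{\partial Z}Q\varphi\,d\zeta\Big\|\le C\eta^{\theta-1/(r-1)}\|e\|^2\le C\eta^\theta\|e\|.$$

Since $\eta^\theta=R^{q-1}$, we obtain (11). Q.E.D.

*Proof of Proposition* 2. We construct a function $p$ on $\mathbb R^m$ and take $h(x)=x$, $f(x)=p(x)$. Adding $-y_0'x$ to $f$ translates all multipliers by $y_0$, so we may assume $y_0=0$. Since $p$ will satisfy B on the whole space, we let the method have the solution of (8) for every $y$, however large.

The constants $C$, $C_k$ below may depend on $J$, $\hat q$, $r$ and (7), but not on $R$, $m$ or the method. The same is true of the finitely many smallness conditions imposed on $R$.

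*Part* 1. *The blocks.* Let $\omega_\delta$ and $\theta_\delta$ be defined like $\omega$ and $\theta$, with $E$ replaced by $E_\delta=[-\beta+\delta,-\alpha-\delta]$. By the continuity of (10), we can fix $\delta,\nu>0$ such that $\theta_\delta+\nu<1$ and

$$q_1=1+(r-1+\nu)(\theta_\delta+\nu)<\hat q.$$

Next fix $\lambda>0$ such that $3\lambda<a+\alpha$ and $\omega_\delta\ge1-\nu$ on $Z=\{\zeta\mid\operatorname{dist}(\zeta,F)\le3\lambda\}$. Set $d_0=R/2$ and, for $j=1,\dots,J$,

$$\eta_j=d_{j-1}^{\,r-1+\nu},\qquad\kappa_j=\eta_j^{\,\theta_\delta+\nu},\qquad d_j=\kappa_jd_{j-1}=d_{j-1}^{\,q_1}. \tag{21}$$

Apply Lemma 1 with $X=E_\delta$, $Y=F$, $\eta=\eta_j$, and multiply the weights by $\kappa_j$. This gives a function $g_j(\zeta)=\sum_iw_i/(\zeta-t_i)$ with $N_j\le C\log(1/R)$ terms, such that $W=\sum_i|w_i|\le C\eta_j^\nu$ and

$$|\kappa_j-g_j(\zeta)|\le C\eta_j\qquad\forall\zeta\in Z. \tag{22}$$

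For small $R$ this forces $W>0$. Let $H_j=\operatorname{diag}(-t_i)$, and let $\xi_j$ and $v_j$ have components $(|w_i|/W)^{1/2}$ and $\operatorname{sgn}(w_i)(|w_i|W)^{1/2}$, respectively. Then

$$g_j(\zeta)=v_j'(H_j+\zeta I)^{-1}\xi_j,\qquad\|\xi_j\|=1,\qquad\|v_j\|\le C\eta_j^\nu, \tag{23}$$

and the eigenvalues of $H_j$ lie in $[\alpha+\delta,\beta-\delta]$. Put $\gamma=(\alpha+\beta)/2$, and add a last block with $N_{J+1}=1$, $H_{J+1}=\gamma$, $\xi_{J+1}=1$.

*Part* 2. *The form of the primal functional.* We shall choose $m\times N_j$ matrices $U_j$ with orthonormal columns and mutually orthogonal ranges. Write $z_j=U_j'u$. Starting from $p_0(u)=\frac\gamma2\|u\|^2$ and $s_0(u)=d_0$, define

$$p_j(u)=p_{j-1}(u)+\tfrac12z_j'(H_j-\gamma I)z_j+s_{j-1}(u)\,\xi_j'z_j,\qquad1\le j\le J+1, \tag{24}$$

$$s_j(u)=v_j'z_j+[\kappa_j-\tau_j(\|u\|)]\,s_{j-1}(u),\qquad1\le j\le J. \tag{25}$$

Each $\tau_j$ will be an infinitely differentiable function of one variable such that, for some $\sigma_j\ge d_{j-1}$,

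$$\operatorname{supp}\tau_j\subset[\sigma_j/C,\,C\sigma_j],\qquad|\tau_j^{(k)}|\le C_k\,\eta_j\,\sigma_j^{-k}\quad\forall k\ge0. \tag{26}$$

The function $s_j$ couples block $j+1$ to the earlier blocks. The purpose of $\tau_j$ is to make this coupling vanish on the $j$th trajectory.

LEMMA 2. *Let $j\le J+1$, let $\tau_1,\dots,\tau_{j-1}$ satisfy* (26), *and let $R$ be sufficiently small. Then $p_j$ is infinitely differentiable and satisfies* B *on all of $\mathbb R^m$. Furthermore,*

$$\nabla p_j(0)=\sum_{i\le j}d_{i-1}U_i\xi_i,\qquad\|D^kp_j(u)\|\le C_k\|u\|^{2-k}\quad\forall k\ge2,\ u\ne0, \tag{27}$$

*and there is a smooth scalar function $\mu_j$ such that*

$$U_j'\nabla p_j(u)=[H_j+\mu_j(u)I]z_j+s_{j-1}(u)\xi_j, \tag{28}$$

$$\|D^k\mu_j(u)\|\le C_k\,\eta_1\|u\|^{-k}\quad\forall k\ge0,\ u\ne0. \tag{29}$$

*Proof.* Let $\bar s_i$ and $\bar p_j$ be the affine and quadratic functions obtained from (24), (25) by setting every $\tau_i$ equal to zero. We have $\bar s_i(0)=d_i$ and $\|\nabla\bar s_i\|\le C\eta_1^\nu$. Hence $\nabla^2\bar p_j$ differs by at most $C\eta_1^\nu$ from a symmetric matrix with eigenvalues in $[\alpha+\delta,\beta-\delta]$.

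From the identity $s_i-\bar s_i=(\kappa_i-\tau_i)(s_{i-1}-\bar s_{i-1})-\tau_i\bar s_{i-1}$ we obtain

$$p_j(u)-\bar p_j(u)=\sum_{1\le l<i\le j}\phi_{li}(\|u\|)\,\bar s_{l-1}(u)\,\xi_i'z_i, \tag{30}$$

where

$$\phi_{li}=-\tau_l\,(\kappa_{l+1}-\tau_{l+1})\cdots(\kappa_{i-1}-\tau_{i-1}).$$

By (26), the $k$th derivative at $t>0$ of each factor in parentheses is bounded by $C_kt^{-k}$. Therefore $\phi_{li}$ satisfies conditions of the same form (26) as $\tau_l$.

The $(l,i)$ term of (30) is thus supported in the shell $\sigma_l/C\le\|u\|\le C\sigma_l$. On this shell $|\xi_i'z_i|\le C\sigma_l$, and also $|\bar s_{l-1}(u)|\le C\sigma_l$, because $d_{l-1}\le\sigma_l$. The $k$th derivative of the Euclidean norm is bounded by $C_k\|u\|^{1-k}$ in every dimension. By the chain and product rules, the $k$th derivative of the $(l,i)$ term is bounded by

$$C_k\,\eta_l\,\sigma_l^{2-k}. \tag{31}$$

Since the sum (30) vanishes near the origin, $p_j$ is smooth and $D^kp_j(0)=0$ for $k\ge3$. Both parts of (27) follow as well. For $k=2$ the bound (31) is at most $C\eta_1$, so $\alpha I\le\nabla^2p_j\le\beta I$ for small $R$. For $k=r+1$ it is at most $C\eta_ld_{l-1}^{1-r}=Cd_{l-1}^{\,\nu}$, so $\|D^{r+1}p_j\|\le K$ for small $R$. Thus B holds.

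Finally, $s_0,\dots,s_{j-1}$ depend on $z_j$ only through $\|u\|$. Differentiation of (24) therefore gives (28), with

$$\mu_j(u)=\sum_{1\le l<i\le j}\frac{\phi_{li}^{(1)}(\|u\|)}{\|u\|}\,\bar s_{l-1}(u)\,\xi_i'z_i.$$

The argument that gave (31) bounds the $k$th derivative of the $(l,i)$ term here by $C_k\eta_l\sigma_l^{-k}$ on its shell. This proves (29). Q.E.D.

*Part* 3. *The reply at stage $j$.* Suppose $U_i$ and $\tau_i$ have been chosen for $i<j$, and the method has selected $y_j$. Choose $U_j$ with range orthogonal to $y_1,\dots,y_j$ and to the ranges of the earlier $U_i$. This determines $p_j$. For $c\in[a-\lambda,b+\lambda]$, let $u_j(c)$ be the unique solution of

$$\nabla p_j(u)+y_j+cu=0. \tag{32}$$

We give the method the points $u_j(c)$, $c\in F$, with the values and gradients of $p_j$ at these points.

It remains to construct $\tau_j$. Put $\sigma_j=\|y_j+\nabla p_j(0)\|$. Since $U_j'y_j=0$, (27) gives $\sigma_j\ge d_{j-1}$. As in (9), $\sigma_j/C\le\|u_j(c)\|\le C\sigma_j$. Differentiating (32), we obtain

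$$\frac{du_j}{dc}=-[\nabla^2p_j(u_j)+cI]^{-1}u_j,\qquad\frac{d\|u_j\|}{dc}\le-\frac{\|u_j\|}{c+\beta}. \tag{33}$$

Repeated differentiation of the first relation, with (27), shows that the $k$th derivative of $u_j$ is bounded by $C_k\sigma_j$. By the second relation, the function $c\mapsto\|u_j(c)\|/\sigma_j$ has derivative at most $-1/C$. It consequently has a smooth inverse whose $k$th derivative is bounded by $C_k$.

Let $\tilde c(c)=c+\mu_j[u_j(c)]$. By (29), the $k$th derivative of $\tilde c$ is bounded by $C_k$, and $|\tilde c(c)-c|\le\lambda$ for small $R$. Fix a smooth function $\chi$ equal to $1$ on $F$, with compact support in $(a-\lambda,b+\lambda)$. Define

$$\tau_j(\|u_j(c)\|)=\chi(c)\,\{\kappa_j-g_j[\tilde c(c)]\}, \tag{34}$$

and let $\tau_j$ vanish outside the range of $\|u_j(\cdot)\|$. By (22) and Cauchy's estimates, the $k$th derivative of $\kappa_j-g_j$ is bounded by $C_k\eta_j$ within distance $2\lambda$ of $F$. Hence $\tau_j$ satisfies (26), and the induction can continue.

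Now multiply (32) by $U_j'$ and use (28). At $u=u_j(c)$ we find

$$z_j=-s_{j-1}(u)\,[H_j+\tilde c(c)I]^{-1}\xi_j,$$

so that $v_j'z_j=-s_{j-1}(u)\,g_j[\tilde c(c)]$ by (23). Substituting this and (34) in (25), we obtain

$$s_j[u_j(c)]=0\qquad\forall c\in F. \tag{35}$$

*Part* 4. *Consistency of the replies.* When the method has returned $\hat y$, choose the unit vector $U_{J+1}$ orthogonal to $y_1,\dots,y_J$, to $\hat y$, and to the ranges of $U_1,\dots,U_J$. All our choices are possible if $m\ge N_1+\dots+N_J+J+2$, and hence if $m\ge M\log(1/R)$ with a suitable $M$. Let $p=p_{J+1}$. By Lemma 2, the resulting problem belongs to $\mathcal P$.

Fix $j\le J$ and $c\in F$, and let $S$ be the subspace spanned by $y_j$ and the columns of $U_1,\dots,U_j$. The function $p_j(u)+y_j'u+\frac c2\|u\|^2$ is invariant under reflection in $S$, so its unique minimizing point $u_j(c)$ lies in $S$. Hence $z_i=0$ at $u_j(c)$ for all $i>j$. By (35) and (25), also $s_i=0$ there for all $i\ge j$.

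According to (24), $p-p_j$ is therefore a sum of products of two functions that both vanish at $u_j(c)$. It follows that $p$ and $p_j$ have the same value and the same gradient at this point. In particular, $u_j(c)$ is the solution of (8) for $p$ and $y_j$.

Thus all the replies were correct for the final problem, and on this problem the method returns $\hat y$. By (27), $\bar y=-\sum_{i=1}^{J+1}d_{i-1}U_i\xi_i$. For small $R$ we therefore have $\|\bar y\|\le R$ and

$$\|\hat y-\bar y\|\ge|U_{J+1}'(\hat y-\bar y)|=d_J=(R/2)^{q_1^J}\ge R^{\hat q^J}.$$

This proves (12). Q.E.D.

In the problem just constructed only the multiplier is hard to find, since $\bar x=0$. The solution can be hidden as well. Add a scalar variable $t$, and take $h(u,t)=u$ and $f(u,t)=p(u)+\frac12[t\mp s_J(u)]^2$. Both problems have primal functional $p$, and they give the same replies, because $s_J$ vanishes on all $J$ trajectories. Their solutions are $(0,\pm d_J)$, so any estimate of $\bar x$ is in error by at least $d_J$ for one of them.

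**4. The number of minimizations and the number of constraints.** The convergence in (6) is superlinear in the number of updates. In the number of minimizations the guarantee is only linear. For fixed $c$, lower bounds of linear type are classical [16]. The preceding construction shows that freedom to vary $c$ in $[a,b]$ does not remove them.

PROPOSITION 3. *Consider a deterministic method as in § 2 that obtains its information at only $N$ pairs $(y_j,c_j)$, chosen one after another with $c_j\in[a,b]$. If $m\ge2N+2$, there is a problem in $\mathcal P$, with quadratic objective function and $m$ linear constraints, for which $\|y_0-\bar y\|\le R$ and*

$$\|\hat y-\bar y\|\ge\frac R2\left[\frac{\beta-\alpha}{8(b+\beta)}\right]^N.$$

*Proof.* Take $y_0=0$ and $w=(\beta-\alpha)/8$. Use (24), (25) with $J=N$, $d_0=R/2$, one-dimensional blocks, and

$$H_j=\gamma,\qquad\xi_j=1,\qquad v_j=w,\qquad\tau_j=0,\qquad\kappa_j=\frac w{\gamma+c_j}\le\frac14.$$

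Choose the vectors $U_j$ as before. In the coordinates $z_i$, the matrix $\nabla^2p_j-\gamma I$ has zero diagonal, and its $(i,l)$ entry lies between $0$ and $4^{1-|i-l|}w$. Its norm is thus at most $8w/3<(\beta-\alpha)/2$, so B holds.

At the $j$th minimizing point we have $z_j=-s_{j-1}/(\gamma+c_j)$, and hence $s_j=0$. The argument of Part 4 applies. It gives $\|\bar y\|\le R$ and $\|\hat y-\bar y\|\ge d_0\kappa_1\cdots\kappa_N$, and each $\kappa_j$ is at least $w/(b+\beta)$. Q.E.D.

Thus the total of $O(\log(1/\varepsilon))$ minimizations used by (5) is within a constant factor of the least that can be guaranteed on $\mathcal P$, however often $y$ is updated.

We next show, for $r=2$, that the logarithmic number of constraints in Proposition 2 is also needed.

PROPOSITION 4. *Let $r=2$. There are positive scalars $R^*$ and $M$, depending only on* (7), *and a one-stage method, such that for $R\le R^*$ and every problem in $\mathcal P$ with $m$ constraints and $\|y_0-\bar y\|\le R$,*

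$$\|\hat y-\bar y\|\le M\left[\frac{4(b+\beta)}{b-a}\right]^{2m}R^2.$$

*Proof.* The method observes $u(y_0,\cdot)$ on $F$. It returns the multiplier of any problem in $\mathcal P$ consistent with this function and with the bound $R$. Consider two such problems, with Hessians $H_i=\nabla^2p_i(0)$ and errors $e_i=y_0-\bar y_i$, $i=1,2$. By (8), (9) and (17), the function

$$\psi(c)=(H_1+cI)^{-1}e_1-(H_2+cI)^{-1}e_2$$

has norm at most $CR^2$ on $F$. The product $\det(H_1+cI)\det(H_2+cI)\,\psi(c)$ is a vector polynomial of degree at most $2m-1$, in which the coefficient of $c^{2m-1}$ is $e_1-e_2$. Its norm on $F$ is at most $C(b+\beta)^{2m}R^2$.

By the extremal property of Chebyshev polynomials, the coefficient of $c^k$ in a real polynomial of degree at most $k$ is bounded by $[4/(b-a)]^k$ times the maximum modulus of the polynomial on $F$. Applying this to the component along $e_1-e_2=\bar y_2-\bar y_1$ gives the result. Q.E.D.

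For $r=2$, then, one trajectory yields at least the order $2$ of Newton's method as long as $m=o(\log(1/R))$. The order is exactly $1+\theta$ once $m$ exceeds a sufficiently large multiple of $\log(1/R)$, in the sense of Propositions 1 and 2.

**5. Problems with inequality constraints.** Let the constraints be $g_j(x)\le0$, and suppose that at $\bar x$ the active gradients are independent and that second order sufficiency and strict complementarity hold. The problem with constraints $g_j(x)+t_j^2=0$ then satisfies A [2, § 5]. It satisfies B, for suitable constants, if $f$ and the $g_j$ have Lipschitz continuous derivatives of order $r$.

Take $a>0$. Minimizing (2) with respect to $t_j$ makes the $j$th constraint value equal to $\max\{g_j(x),-y^j/c\}$. Iteration (5) becomes

$$y_{k+1}^j=y_k^j+\sum_iw_i\max\{g_j[x(y_k,c_i)],\,-y_k^j/c_i\},$$

and Proposition 1 and estimate (6) apply to it. The bounds $\alpha$, $\beta$ refer here to the primal functional of the problem with slack variables.

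**6. Conclusions.** Under assumptions A and B, a penalty trajectory with bounded parameter determines the multiplier to the order $1+(r-1)\theta$. Uniformly in the number of constraints, no deterministic first order use of a fixed number of trajectories does better per trajectory. Updating after every minimization is therefore not what is needed for linear convergence with a bounded penalty. Near $\bar y$, $O(\log\log(1/\varepsilon))$ updates suffice, with a number of minimizations of the best possible order.

Iteration (5) does require curvature bounds and accurate minimization, since its weights may be large. By (16), errors of order $R^r$ in the constraint values leave the order $q$ unchanged, but larger errors may lower it. The lower bound has been proved for each fixed $J$ as $R\to0$. Randomized methods, and methods that also use second derivatives along the trajectories, remain to be studied.
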